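# Composing Fairness: Oracles, Metrics, and Efficient Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Ilvento, Rothblum, and Sur model an expert's sense of fairness as an oracle that accepts or rejects classifiers. They conjecture that a metric always underlies fairness, and they ask whether one can be extracted efficiently. We give precise forms of both questions and answer them.

Our main result is a structure theorem. Let $\mathcal T$ be any set of binary classifiers such that the NAND of any two members agrees with some member on all but a $\delta$ fraction of the population. Then there is one metric whose individually fair classifiers coincide with $\mathcal T$ up to error $O(\delta)$. The constant is absolute, and the hypothesis is necessary. In other words, approximate Boolean algebras of sets are close to true ones.

We then extract this metric, for a population of size $n$, with $\mathrm{polylog}(n/\delta)$ calls to an imperfect builder of fair classifiers. Finally, we show that the structure theorem fails for randomized classifiers: a notion of fairness based on short explanations composes almost perfectly, yet is far from every metric.

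## 1 Introduction

Individual fairness [7] asks that similar people be treated similarly, and it takes the similarity metric as given. The usual objection is that nobody has the metric, and that real judgments of fairness may not come from a metric at all.

Dwork, Ilvento, Rothblum, and Sur [9] study this objection through a *fairness oracle*, which holds a set $\mathcal T$ of truly fair classifiers. A *weak* oracle accepts the members of $\mathcal T$, rejects classifiers far from $\mathcal T$, and is otherwise arbitrary. They recover $\mathcal T$ approximately, by exhaustive search, when its members are well separated. Each recovered classifier gives a metric with two classes. They close with the conjecture that a metric is always "at the heart of fairness", and with the problem of showing that finding a metric is no harder than building fair classifiers.

We read the conjecture strongly. One metric should account for all of $\mathcal T$: every truly fair classifier should nearly respect it, and every classifier that respects it should be nearly truly fair. An arbitrary set has no such metric, because the deterministic classifiers that respect a metric *compose*. If two of them treat similar people alike, so does any Boolean combination of the two. We show that failure to compose is the only obstruction.

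This is elementary for exact composition, since a finite Boolean algebra consists of the unions of its atoms. A weak oracle, however, can vouch for composition only up to an error $\delta$. A metric may have as many as $n$ classes, and each gate used to assemble a classifier from them can cost a further $\delta$. The elementary argument therefore says nothing after $1/\delta$ gates. We prove that the total error is $O(\delta)$, whatever the size of the population (Theorem 3.1).

The same accumulation obstructs efficient extraction. Describing the metric can take $\log n$ classifiers, and if each is wrong on a $\delta$ fraction of the population, then together they can be wrong on everyone. We give a procedure with polylogarithmically many calls and final error $O(\delta)$ (Theorem 3.3).

**Interpretability.** Suppose that interpretability lets an arbiter recognize fair classifiers. For binary decisions, either a metric explains the arbiter's standard, or there are two truly fair classifiers whose NAND the arbiter must reject. For randomized decisions there is a third possibility. The standard "the larger the disparity, the shorter its explanation must be" composes almost perfectly, and no metric explains it (Theorem 3.4).

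**Remark 1.1.** We make no separation assumption. If a metric has a class of mass $\delta$, then two of its fair classifiers are at distance $\delta$. Separation as in [9] would thus allow only $O(1/\delta)$ classes.

**Related Work.** Several works learn or enforce individual fairness from feedback about particular pairs or triples of people [13, 14, 21]. Here all feedback concerns whole classifiers, and the existence of the metric is a conclusion. Dwork and Ilvento [8] ask when metric fairness survives composition. We go in the other direction.

Theorem 3.1 is a stability theorem in the sense of Ulam. Farah [10] proved stability for approximate homomorphisms of finite Boolean algebras, and Alekseev and Thom [1] did so for matrix algebras in the trace norm. In those results the domain is already an algebra, whereas we must find one. Kitaev [17] finds a true $C^*$-algebra near any finite-dimensional approximate one. He works in operator norm and starts from a vector space with a bilinear product. In the trace norm, a theorem of Alekseev, Liu, and Thom (see [2, Theorem 2.2]) produces true subalgebras from a linear averaging operator with a spectral gap. Our $\mathcal T$ is a bare set with no linear structure.

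We borrow several ideas. Alternating extension with error reduction is Kitaev's strategy. Our error reduction uses dictatorship testing [3, 4, 16, 20] and is close in spirit to [10]. The rule in Definition 4.3 is inspired by the Lipschitz maps without approximate fixed points of Lin and Sternfeld [19]. The analysis of our algorithm uses a best-of-$k$ argument, as in stable committee selection [5], and a comparison of dyadic blocks familiar from online learning [6, 11]. The scale-dependent counterexample was suggested by the construction of Kalton and Peck [18].

**Organization.** Section 2 gives definitions and Section 3 states the results. Section 4 proves that the metric exists, and Section 5 extracts it. Section 6 examines the assumptions and proves the negative result.

## 2 Definitions

The universe $\mathcal X$ has $n$ individuals and carries a probability measure $\mu$ of full support. A *classifier* is a map $c:\mathcal X\to\{0,1\}$, also viewed as a subset of $\mathcal X$. For maps $f,g$ on $\mathcal X$, let $\Delta(f,g)=\mu\{f\ne g\}$. Throughout, $0<\delta\le1/2$, and implied constants are absolute unless subscripted.

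**Oracles.** We fix a nonempty set $\mathcal T$ of truly fair classifiers and write $e(c)=\min_{t\in\mathcal T}\Delta(c,t)$. In [9] an oracle judges pairs consisting of a context and a classifier, and the contexts can be enumerated. We say that a classifier is accepted if it is accepted in some context. A *$\delta$-weak oracle* for Hamming distance accepts all of $\mathcal T$ and accepts no $c$ with $e(c)>\delta$.

**Definition 2.1 (Composability).** $\mathcal T$ is *$\delta$-composable* if $e(\mathrm{NAND}(s,t))\le\delta$ for all $s,t\in\mathcal T$.

**Metrics.** A *labeling* is a map $f$ from $\mathcal X$ to a finite set. Its *cells* are its nonempty fibers. We identify a partition with the labeling that sends each individual to its cell. A labeling defines the coarse metric $\mathbf 1\{f(x)\ne f(y)\}$. The individually fair classifiers for this metric form the set $\mathcal F(f)$ of classifiers that are constant on cells. For deterministic classifiers, every metric is equivalent to one of this kind.

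**Definition 2.2 (Error of a metric).** The *laxity*, *strictness*, and *error* of $f$ are
$$\operatorname{lax}(f)=\max_{c\in\mathcal F(f)}e(c),\qquad \operatorname{str}(f)=\max_{t\in\mathcal T}\Delta(t,\mathcal F(f)),\qquad \operatorname{err}(f)=\max\{\operatorname{lax}(f),\operatorname{str}(f)\}.$$

Thus $\operatorname{err}(f)$ is the Hausdorff distance between $\mathcal T$ and $\mathcal F(f)$. Replacing $f$ by $g$ changes each quantity by at most $\Delta(f,g)$. Merging cells cannot increase laxity, and splitting cells cannot increase strictness.

**Builders.** We model the ability to construct fair classifiers as follows.

**Definition 2.3 ($\delta$-builder).** A *$\delta$-builder* answers two kinds of request, always with a classifier $t$ satisfying $e(t)\le\delta$.

1. $\mathrm{Repair}(c)$ returns $t$ with $\Delta(t,c)\le10\,e(c)+\delta$.
2. $\mathrm{Challenge}(f)$ returns $t$ with $\operatorname{str}(f)\le10\,\Delta(t,\mathcal F(f))+\delta$.

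Subject to these conditions, its answers may be adversarial.

The first request is fair learning: fit a target about as well as a fair classifier can. The second asks for a fair classifier that a proposed metric wrongly forbids. Any constant could replace 10.

## 3 Main Contributions

**Theorem 3.1.** *There is an absolute constant $C$ such that every $\delta$-composable $\mathcal T$ has a labeling $f$ with $\operatorname{err}(f)\le C\delta$.*

*Conversely, if $\operatorname{err}(f)\le\varepsilon$, then $\mathcal T$ is $3\varepsilon$-composable. If also $\operatorname{err}(g)\le\varepsilon$, then after deleting individuals of total mass at most $16\varepsilon$, the metrics of $f$ and $g$ agree on every pair.*

So the distance from a fairness notion to the nearest metric notion equals, up to a constant factor, its worst failure to compose on two classifiers.

**Extraction from a weak oracle.** The theorem applies directly to the model of [9].

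**Corollary 3.2.** *Suppose that a $\delta$-weak oracle accepts $\mathrm{NAND}(s,t)$ for all $s,t\in\mathcal T$. Then a labeling of error at most $(C+2)\delta$ can be computed from its verdicts.*

*Proof.* The hypothesis makes $\mathcal T$ $\delta$-composable. The set $V$ of accepted classifiers is within Hausdorff distance $\delta$ of $\mathcal T$. Enumerate $V$, and choose $f$ with $\mathcal F(f)$ closest to $V$. ∎

The transportation cost oracles of [9], for uniform $\mu$, are also covered. Such an oracle accepts $c$ only if, for some $t\in\mathcal T$, at most $\delta\binom n2$ pairs are treated alike by $t$ and differently by $c$. Let $a,b$ be the sizes of the smaller parts into which $c$ cuts the two sides of $t$. Then $a^2+b^2\le\delta n^2/2$, so $a+b\le\sqrt\delta\,n$. Hence $c$ is within $\sqrt\delta$ of $t$, $1-t$, or a constant. After adjoining complements and constants to $\mathcal T$ and $V$, the corollary applies with $\sqrt\delta$ in place of $\delta$.

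**Efficient extraction from a builder.** Extraction from verdicts alone can require $2^{\Omega(n)}$ queries (Section 6). With a builder, the cost is polynomial in the number of bits needed to name an individual.

**Theorem 3.3.** *Let $\mathcal T$ be $\delta$-composable. Given $n$, $\delta$, and any $\delta$-builder, Algorithm 2 makes $\mathrm{polylog}(n/\delta)$ calls and outputs a labeling $f$ with $\mathbb E\operatorname{err}(f)=O(\delta)$.*

*Each request is a circuit applied pointwise to earlier answers, and these circuits are written in total time $\mathrm{polylog}(n/\delta)$. The output is such a circuit applied to $O(\log(n/\delta))$ answers.*

Conversely, a labeling of error $\delta$ yields a $\delta$-builder in time polynomial in $n$ (Section 6). In this sense, finding the metric and building fair classifiers are equivalent problems.

**Randomized classifiers.** A *score* is a map $c:\mathcal X\to[0,1]$ giving each individual's probability of acceptance. For a pseudometric $d$, let $\mathrm{Lip}(d)$ be the set of scores with $|c(x)-c(y)|\le d(x,y)$ for all $x,y$. A *gate* is a map $\phi:[0,1]^2\to[0,1]$ that is 1-Lipschitz for the maximum norm. Examples are minimum, maximum, averaging, and negation. Every set $\mathrm{Lip}(d)$ is closed under all gates.

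**Theorem 3.4.** *For every large even $r$, there is a set $\mathcal T$ of scores on $\{0,1\}^r$, with the uniform measure, such that:*

1. *for all $s,t\in\mathcal T$ and every gate $\phi$, the score $\phi(s,t)$ is within $10/r$ of $\mathcal T$ in the supremum norm;*
2. *for every pseudometric $d$, the $L^1$ Hausdorff distance between $\mathcal T$ and $\mathrm{Lip}(d)$ is at least $1/50$.*

**Conclusion.** For deterministic binary decisions, the setting of [9], a fairness notion is approximately a metric notion exactly when it approximately composes, and a builder reveals the metric efficiently. For randomized decisions the characterization is false. The constant $C$ and the exponent in Theorem 3.3 are very large, and a practical procedure remains open.

## 4 Existence of the Metric

In Sections 4 and 5, $\mathcal T$ is $\delta$-composable. We need three more notions.

- The *depth* $\lambda_f(x)$ is $\log_2(1/\mu(A))$, where $A$ is the cell of $f$ containing $x$.
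- The *minority set* $M(t,f)$ is the union, over cells of $f$, of the lighter of the two parts into which $t$ cuts the cell.
- The *impurity* $\operatorname{imp}(g\mid f)$ is the mass left after removing from each cell of $f$ its heaviest intersection with a cell of $g$.

Ties are always broken by a fixed rule. Writing $(f,t)$ for the joint labeling, we have
$$\mu(M(t,f))=\Delta(t,\mathcal F(f)),\qquad \lambda_{(f,t)}\ge\lambda_f+\mathbf 1_{M(t,f)}.\tag{1}$$

**Lemma 4.1.**

(a) *If $c$ is computed pointwise from $c_1,\dots,c_r$ by a circuit of $s$ NAND gates, then $e(c)\le\sum_i e(c_i)+s\delta$.*

(b) *If $f$ and $g$ have laxity $O(\delta)$, then $e(\{f=g\})=O(\delta\log(1/\delta))$.*

(c) *If $\Delta(f,g)\le\beta$ and $0<\eta\le1$, then $g=f$ and $\lambda_g\ge\lambda_f-\eta$ outside a set of mass $3\beta/\eta$.*

(d) *If $c$ assigns pairwise independent uniform bits to the cells of $g$, then $\operatorname{imp}(g\mid f)\le4\,\mathbb E\,\Delta(c,\mathcal F(f))$.*

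*Proof.* (a) Replace each input, and then each gate's output in turn, by a nearest member of $\mathcal T$. The computation is unchanged outside the union of the altered sets.

(b) Take independent uniform Boolean functions $h_1,\dots,h_r$ on the labels. The set where $h_i\circ f=h_i\circ g$ for all $i$ is $O(r\delta)$-close to $\mathcal T$ by (a). Its expected distance from $\{f=g\}$ is at most $2^{-r}$. Take $r=\lceil\log_2(1/\delta)\rceil$.

(c) Consider the labels whose mass under $g$ exceeds $2^\eta$ times their mass under $f$. Their total mass under $f$ is at most $\beta/(2^\eta-1)\le2\beta/\eta$. Discard their $f$-cells and the set $\{f\ne g\}$.

(d) Suppose that $g$ cuts a cell of $f$ into fractions $\alpha_i$, and that $c$ accepts a fraction $Y$ of the cell. Then
$$\mathbb E\min(Y,1-Y)\ge\mathbb E\,Y(1-Y)=\tfrac14\Big(1-\sum_i\alpha_i^2\Big)\ge\tfrac14\big(1-\max_i\alpha_i\big).$$
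Sum over cells. ∎

By (a), the constant labeling has laxity at most $3\delta$. The next lemma restores small laxity after any operation that has increased it.

**Lemma 4.2 (Cleaning).** *There is an absolute $C_1\ge3$ such that every labeling $f:\mathcal X\to\Lambda$ has a labeling $f':\mathcal X\to\Lambda$ with $\operatorname{lax}(f')\le C_1\delta$ and $\Delta(f,f')\le C_1\operatorname{lax}(f)$.*

*Proof.* Give $H=\{0,1\}^\Lambda$ the uniform measure. The *dictators* on $H$ are the functions $h\mapsto h(a)$ for $a\in\Lambda$. For $\psi:H\to\{0,1\}$, let $u=u(\psi)$ be its distance to the nearest dictator.

We use the standard six-query dictatorship test [20, Section 7.1], which has two parts.

- It checks $\psi(h)\oplus\psi(h')=\psi(h\oplus h')$ for uniform $h,h'$. This fails with probability at least the distance $w$ from $\psi$ to the nearest parity [3, 4].
- It draws $h_1,h_2,h_3$ with each coordinate independent and uniform among the six nonconstant triples, and checks that the values $\psi(h_i)$ are not all equal. A parity of $j$ bits passes with probability $\frac34-\frac34(-\frac13)^j$, which is at most $7/9$ unless $j=1$.

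Dictators always pass, and each query is uniform. If the nearest parity is a dictator, the test rejects with probability at least $u$. Otherwise it rejects with probability at least $\max(w,\frac29-3w)\ge\frac1{18}$. In both cases the probability is at least $u/18$.

Define a corrected function $\psi^\omega$, where $\omega$ denotes the random choices. Run the test 200 times. If any run rejects, let $\psi^\omega$ be a fixed dictator. Otherwise draw uniform $r_1,r_2,r_3\in H$, and let $\psi^\omega(h)$ be the majority of the three bits $\psi(h\oplus r_i)\oplus\psi(r_i)$. For each $h$, this majority differs from the nearest dictator with probability at most $12u^2$. Hence, with $K=1213$,
$$\mathbb E\,u(\psi^\omega)\le12u^2\exp(-200u/18)\le u/2,\qquad \mathbb E\operatorname{dist}(\psi^\omega,\psi)\le1200u+u+12u^2\le Ku.\tag{2}$$

Now consider maps $\varphi$ from $H$ to classifiers, with distance $\|\varphi-\varphi'\|=\mathbb E_h\Delta(\varphi(h),\varphi'(h))$. Put
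$$\varphi_x(h)=\varphi(h)(x),\qquad U(\varphi)=\mathbb E_xu(\varphi_x),\qquad \varphi^f(h)=h\circ f.$$
The function $U$ is 1-Lipschitz and vanishes at $\varphi^f$. Among maps $H\to\mathcal T$, choose $\varphi$ minimizing
$$W(\varphi)=U(\varphi)+\|\varphi-\varphi^f\|/(4K).$$
Rounding each $h\circ f$ to $\mathcal T$ shows that $W(\varphi)\le2\operatorname{lax}(f)$.

Apply the correction to every $\varphi_x$, with the same $\omega$. For each $h$, the resulting classifier is a Boolean function of 1206 members of $\mathcal T$. By Lemma 4.1(a) it can be rounded to $\mathcal T$ at cost $K'\delta$, for an absolute $K'$. Minimality of $\varphi$ and (2) give
$$U(\varphi)\le U(\varphi)/2+K'\delta+\frac{KU(\varphi)+K'\delta}{4K}.$$
Therefore $U(\varphi)\le8K'\delta$.

Let $f'(x)$ be the label of the dictator nearest to $\varphi_x$, so that $\|\varphi^{f'}-\varphi\|=U(\varphi)$. Then
$$\tfrac12\Delta(f,f')=\|\varphi^{f'}-\varphi^f\|\le4K\,W(\varphi)\le8K\operatorname{lax}(f).$$
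Also $\mathbb E_r\,e(r\circ f')\le U(\varphi)$ for uniform $r\in H$. Every $h\circ f'$ is the XOR of $r\circ f'$ and $(h\oplus r)\circ f'$, and XOR takes four NAND gates. Averaging over $r$ gives $\operatorname{lax}(f')\le2U(\varphi)+4\delta$. ∎

**Intuition for the construction.** Start from the constant labeling. While some $t\in\mathcal T$ is far from respecting the current cells, split the cells by $t$ and clean. This need not terminate. Splitting increases depths by a little, whereas cleaning may erase all the depth gained by a few individuals.

We therefore pass to probability distributions over labelings, and use Brouwer's theorem to find a stationary one. Each step draws several labelings and lets every individual choose among them. If everyone could choose the deepest, stationarity would force splitting to make almost no progress. But comparing two unbounded numbers takes an unbounded number of gates. Lemma 4.1(b) provides only equality tests, and hence comparisons of nearby numbers. We need a rule that uses only these and still has no stationary point at which progress is made.

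Let $\rho(s,s')=\min(1,|s-s'|)$. For finitely supported probability measures $p,q$ on $[0,\infty)$, define
$$D(p,q)=\sup_\chi|\mathbb E_p\chi-\mathbb E_q\chi|,$$
where $\chi$ ranges over 1-Lipschitz functions whose derivative vanishes outside some interval of length 2. We use two facts about $D$.

- If $Y\sim p$ and $Y'\sim q$ are coupled in any way, then $D(p,q)\le2\,\mathbb E\rho(Y,Y')$.
- $D$ is at most twice the Kolmogorov distance. So the empirical measure $\hat p$ of $k$ independent samples from $p$ has $\mathbb E D(\hat p,p)=O(k^{-1/2})$, by the Dvoretzky–Kiefer–Wolfowitz inequality [12].

**Definition 4.3 (The level rule).** Put
$$a_p(s)=\mathbb E_{s'\sim p}\,\rho(s,s'),\qquad v(p)=\mathbb E_pa_p,\qquad w_p=(\tfrac12-a_p)_+.$$
If the *spread* $v(p)$ is at most $1/4$, then $\mathbb E_pw_p\ge1/4$, and we define the *location* $m(p)=\mathbb E_p[s\,w_p(s)]/\mathbb E_pw_p$. Let $\sigma=1/20$ and $\theta=v(p)/\sigma$. For $\xi\in[0,1]$, set
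$$Z(p,\xi)=\begin{cases}0&\text{if }\theta>2+\xi,\\[2pt] \big(m(p)-\min\{1,(\theta-1)_+\}\big)_+&\text{otherwise.}\end{cases}$$

The rule returns the location of a concentrated measure, steps down from a less concentrated one, and resets a diffuse one to zero.

**Lemma 4.4.** *Let $\xi$ be uniform in $[0,1]$.*

(a) *For all $p,q$, we have $\mathbb E\,\rho(Z(p,\xi),Z(q,\xi))\le100\,D(p,q)$.*

(b) *Let $B\in\{0,1\}$ have any joint distribution with $\xi$, and let $q$ be the law of $Z(p,\xi)+\sigma B$. Then $\Pr[B=1]\le560\,D(p,q)$.*

*Proof.* Write $D=D(p,q)$. Each $\rho(s,\cdot)$ is an admissible test function, so $\|a_p-a_q\|_\infty\le D$. It follows that $\|w_p-w_q\|_\infty\le D$. Since $\mathbb E_pa_q=\mathbb E_qa_p$, it also follows that $|v(p)-v(q)|\le2D$. We claim that
$$|m(p)-m(q)|\le14D\qquad\text{if }v(p),v(q)\le\tfrac14\text{ and }D<\tfrac14.\tag{3}$$

By the triangle inequality for $\rho$, each of the sets $\{w_p>0\}$ and $\{w_q>0\}$ has diameter at most 1. They intersect, because $w_p\ge1/4$ somewhere. So $|s-m(p)|$ is at most 1 on the first set and at most 2 on the second. The function $\chi(s)=(s-m(p))w_p(s)$ is $\frac32$-Lipschitz, vanishes outside an interval of length 1, and has $\mathbb E_p\chi=0$. Hence
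$$\big|\mathbb E_q[(s-m(p))w_q(s)]\big|\le2D+\tfrac32D.$$
Dividing by $\mathbb E_qw_q\ge1/4$ proves (3).

(a) We may assume $D<1/4$. The two values of $\theta$ differ by at most $40D$, so exactly one of the two measures is reset with probability at most $40D$. If neither is reset, the outputs differ by at most $14D+40D$.

(b) We may assume $D\le1/80$. Suppose first that $Z(p,\xi)$ is not almost surely constant. Then $2<\theta<3$ and $m(p)>1$, and the values of $Z$ are $0$ and $m(p)-1$. So $q$ is supported on $[0,m(p)-1+\sigma]$. Also $v(q)\le3\sigma+2D\le1/4$. This gives $m(q)\le m(p)-1+\sigma$, contradicting (3).

Hence $Z(p,\xi)$ is almost surely a constant $z$. Let $\alpha=\Pr[B=1]$. The measure $q$ has mass $1-\alpha$ at $z$ and mass $\alpha$ at $z+\sigma$, so $v(q)\le\sigma/2$. Then $v(p)\le\sigma/2+2D\le\sigma$, which means that $z=m(p)$. Since $w_q(z+\sigma)\ge1/4$ and $\mathbb E_qw_q\le1/2$, we get $m(q)-m(p)\ge\sigma\alpha/2$. Now (3) gives $\alpha\le560D$. ∎

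**Proposition 4.5.** *For every $\gamma>0$ there is $\delta_0>0$, independent of $(\mathcal X,\mu)$, such that every $\delta_0$-composable set has a labeling of error at most $\gamma$.*

*Proof.* Fix an integer $k$ and a number $\eta>0$ with $\sigma/\eta$ an integer. Both will depend only on $\gamma$.

A *state* is a pair $(P,\ell)$. Here $P$ is a partition with $\operatorname{lax}(P)\le C_1\delta$. The *level* $\ell:\mathcal X\to\{0,\eta,2\eta,\dots\}$ is constant on cells and satisfies $\ell\le\lambda_P$. The set of states is finite and nonempty. Given states $(P_i,\ell_i)_{i\le k}$ and $\xi\in[0,1]$, we form a new state in three steps.

*Step 1: select.* Let $\hat p_x$ be the empirical measure of $\ell_1(x),\dots,\ell_k(x)$. The *pattern* $\pi(x)$ records, for each $i,j$, the difference $\ell_i(x)-\ell_j(x)$ if it lies in $(-1,1)$, and a blank otherwise.

The pattern determines $v(\hat p_x)$ and all the weights $w_{\hat p_x}(\ell_i(x))$. Samples of positive weight differ by less than 1. So when the rule does not reset, the pattern also determines an index $i$ of highest level among those of positive weight, and the number $\ell_i(x)-m(\hat p_x)\ge0$. In all cases we can therefore write
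$$Z(\hat p_x,\xi)=(\ell_i(x)-b)_+,$$
where $i\le k$ and $b\in[0,\infty]$ depend only on $\pi(x)$ and $\xi$.

Let $P$ be the partition that divides $\mathcal X$ by pattern and then divides each pattern class by its own $P_i$. Let $\ell(x)$ be $Z(\hat p_x,\xi)$ rounded down to a multiple of $\eta$. Then $\ell$ is constant on the cells of $P$, and $\ell\le\lambda_P$.

There are $O_{k,\eta}(1)$ patterns. Each pattern class is a Boolean combination of $O_{k,\eta}(1)$ sets of the form $\{\ell_i=\ell_j+s\}$. The labelings $\ell_i$ and $\ell_j+s$ are coarsenings of $P_i$ and $P_j$, so their laxity is at most $C_1\delta$. A member of $\mathcal F(P)$ is obtained by using one member of some $\mathcal F(P_i)$ on each pattern class. Lemma 4.1(a) and (b) now give
$$\operatorname{lax}(P)\le\beta,\qquad\text{where }\beta=O_{k,\eta}(\delta\log(1/\delta)).$$

*Step 2: split.* Choose $t\in\mathcal T$ attaining $\operatorname{str}(P)$, and put $M=M(t,P)$. Let $P^+=(P,t)$ and $\ell^+=\ell+\sigma\mathbf 1_M$. By (1), $\mu(M)=\operatorname{str}(P)$ and $\ell^+\le\lambda_{P^+}$. A member of $\mathcal F(P^+)$ uses $t$ to choose between two members of $\mathcal F(P)$. So $\operatorname{lax}(P^+)\le2\beta+4\delta$.

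*Step 3: clean.* Lemma 4.2 gives a labeling $f'$, whose labels are cells of $P^+$, with
$$\operatorname{lax}(f')\le C_1\delta,\qquad \Delta(f',P^+)\le\beta':=C_1(2\beta+4\delta).$$
Let $P'$ be its partition. On the cell with label $A$, let $\ell'$ be $\min(\ell^+(A),\lambda_{f'})$ rounded down to a multiple of $\eta$. Then $(P',\ell')$ is a state. By Lemma 4.1(c),
$$\mathbb E_x\,\rho(\ell'(x),\ell^+(x))\le\eta+3\beta'/\eta.$$

*The fixed point.* For a distribution $\nu$ on states, draw $k$ independent states from $\nu$ and an independent uniform $\xi$. Let $\Phi(\nu)$ be the law of $(P',\ell')$. The map $\Phi$ is a polynomial self-map of a finite-dimensional simplex. By Brouwer's theorem it has a fixed point $\nu$. Run the experiment with this $\nu$.

Let $p_x$ be the law of the level of $x$ under $\nu$. It is also the law of $\ell'(x)$. Let $q_x$ be the law of $Z(p_x,\xi)+\sigma\mathbf 1_M(x)$. The experiment couples $p_x$ with $q_x$. Adding the errors from cleaning, rounding, and sampling (the last by Lemma 4.4(a)), we obtain
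$$\mathbb E_xD(p_x,q_x)\le2\big(2\eta+3\beta'/\eta+O(k^{-1/2})\big).$$
Apply Lemma 4.4(b) to each $x$, with $B=\mathbf 1_M(x)$. This gives
$$\mathbb E\operatorname{str}(P)=\mathbb E_x\Pr[x\in M]=O\big(\eta+\beta'/\eta+k^{-1/2}\big).$$
Choose $k$ large and $\eta$ small, and then $\delta=\delta_0$ small, so that this bound and $\beta$ are both at most $\gamma$. Some outcome $P$ then has $\operatorname{err}(P)\le\gamma$. ∎

To make the bound linear, we confine the remaining error to a small subpopulation and apply the proposition there.

**Proof of Theorem 3.1.** Among partitions of laxity at most $C_1\delta$, choose $P$ minimizing $\varepsilon=\operatorname{str}(P)$. Suppose that $\varepsilon>C\delta$, where $C\ge C_1$ is a sufficiently large constant.

Start with $G_0=\emptyset$. Suppose that some $t\in\mathcal T$ has a minority set of mass greater than $\varepsilon/4$ when $t$ and $P$ are restricted to $\mathcal X\setminus G_j$. Call that set $M_{j+1}$, put $G_{j+1}=G_j\cup M_{j+1}$, and repeat. Each $M_{j+1}$ has mass at most $\varepsilon$ and occupies at most half of any cell of $P$. It has the form $(t\oplus c)\setminus G_j$ with $c\in\mathcal F(P)$.

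This process takes fewer than 40 steps. Otherwise, let $R$ be the partition into $M_1,\dots,M_{40}$ and the remainder. In each cell $A$ of $P$, the mass outside the heaviest piece of $R$ is at least $\mu(A\cap G_{40})/2$. Hence $\operatorname{imp}(R\mid P)>5\varepsilon$. But $\operatorname{lax}(R)=O(\delta)$ by Lemma 4.1(a), so Lemma 4.1(d) gives $\operatorname{imp}(R\mid P)\le4\varepsilon+O(\delta)$. These bounds conflict when $C$ is large.

The process takes at least one step. Its final set $G$ therefore satisfies $\varepsilon/4\le\mu(G)\le40\varepsilon$ and $e(G)=O(\delta)$. Outside $G$, every $t\in\mathcal T$ is within $\varepsilon/4$ of $\mathcal F(P)$.

Let $\gamma=1/(160(1+C_1))$. The restriction of $\mathcal T$ to $G$ is $(4\delta/\varepsilon)$-composable for the measure $\mu(\cdot\mid G)$. When $C$ is large, Proposition 4.5 gives a partition $Q$ of $G$ with error at most $\gamma$ in that measure. Let $P_1$ consist of the cells of $Q$ and the sets $A\setminus G$ for $A\in P$. Using $G$ to choose between classifiers, Lemma 4.1(a) gives $\operatorname{lax}(P_1)\le40\gamma\varepsilon+O(\delta)$. Also $\operatorname{str}(P_1)\le\varepsilon/4+40\gamma\varepsilon$.

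Cleaning $P_1$ gives a partition of laxity at most $C_1\delta$ and strictness at most
$$\varepsilon/4+40\gamma(1+C_1)\varepsilon+O(\delta)=\varepsilon/2+O(\delta)<\varepsilon.$$
This contradicts the choice of $P$. Hence $\operatorname{err}(P)\le C\delta$.

For the converse, round $s$ and $t$ to $\mathcal F(f)$, take their NAND, and round the result back to $\mathcal T$. For uniqueness, Lemma 4.1(d) bounds both $\operatorname{imp}(f\mid g)$ and $\operatorname{imp}(g\mid f)$ by $8\varepsilon$. Delete the individuals counted by either impurity. Among those who remain, $f(x)=f(y)$ holds exactly when $g(x)=g(y)$. ∎

## 5 Extraction Algorithms

Fix a labeling $f^\circ$ with $\operatorname{err}(f^\circ)\le C\delta$. It appears only in the analysis. For any labeling $f$, let $f^*$ assign to each cell of $f^\circ$ the label of $f$ that is heaviest there, and put $\iota(f)=\Delta(f,f^*)$. Thus $\iota(f)$ is the distance from $f$ to the labelings that are constant on the cells of $f^\circ$. Every answer $t$ of the builder has $\iota(t)=O(\delta)$, and every classifier $c$ has $e(c)\le\iota(c)+C\delta$.

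**Informal description of Recode.** We first need an efficient form of cleaning. We write each label in an error-correcting code, have the builder repair each coordinate, and decode. The damage then depends on the builder's average error over the coordinates, and not on their number.

Let $r=\lceil\log_2(n^2/\delta)\rceil$. For some absolute $\tau_0>0$, there are codes $\mathrm{Enc}:\{0,1\}^r\to\{0,1\}^N$ with $N=O(r)$ and relative distance greater than $3\tau_0$, which can be encoded, and decoded from a $\tau_0$ fraction of errors, in polynomial time [15]. For $\tau\le\tau_0$, let $\mathrm{Dec}_\tau(y)$ be the message whose codeword is within relative distance $\tau$ of $y$, or $\bot$ if there is none.

> **Algorithm 1: Recode.** *Input:* a labeling $F$ by bit strings of a common length.
>
> 1. Choose a uniform $\mathbb F_2$-linear map $h$ from labels to $\{0,1\}^r$.
> 2. For $i=1,\dots,N$, let $t_i=\mathrm{Repair}(\mathrm{Enc}_i\circ h\circ F)$.
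> 3. Choose $\tau$ uniformly in $[0,\tau_0]$. Return $f(x)=\mathrm{Dec}_\tau(t_1(x),\dots,t_N(x))$.

**Lemma 5.1.** *For every input $F$, the output satisfies $\mathbb E\,\iota(f)=O(\delta)$. There is also a random labeling $\tilde F$, with the same cells as $F$, such that $\mathbb E\,\Delta(f,\tilde F)=O(\iota(F)+\delta)$.*

*Proof.* If words $y,y'$ are at relative distance $z$, then
$$\Pr_\tau[\mathrm{Dec}_\tau(y)\ne\mathrm{Dec}_\tau(y')]\le z/\tau_0.\tag{4}$$
Indeed, for $z\le\tau_0$, at most one codeword is within $\tau_0$ of either word. The decodings can differ only if $\tau$ lies between the two distances to that codeword.

The labeling $\mathrm{Dec}_\tau(t_1^*,\dots,t_N^*)$ is constant on the cells of $f^\circ$. By (4), its expected distance from $f$ is $O(\delta)$. This proves the first claim.

The $i$th request $c_i$ has $\iota(c_i)\le\iota(F)$, so $\Delta(t_i,c_i)=O(\iota(F)+\delta)$. By (4) again, $\mathbb E\,\Delta(f,h\circ F)=O(\iota(F)+\delta)$. With probability at least $1-\delta$, the map $h$ is injective on the image of $F$, and we take $\tilde F=h\circ F$. Otherwise take any $\tilde F$ with the same cells as $F$. ∎

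**Intuition for Tree Extraction.** We generate labelings at the leaves of a binary tree, from left to right. Each leaf combines $k$ earlier leaves and is then split by a challenge. For most individuals it is therefore about as deep as one more randomly drawn earlier leaf, or deeper. Where the challenge succeeds, it is deeper by a fixed amount. But a rounded depth takes only $O(\log(n/\delta))$ values. In a tree of height $O(\log\log(n/\delta))$, a typical pair of sibling subtrees must have almost the same distribution of depths. So the challenges cannot often succeed.

Set
$$k=639,\qquad L=4\log_2(n/\delta)+1,\qquad S=\lceil8\cdot320^2\ln L\rceil.$$
A *random parent* of a nonzero $b\in\{0,1\}^S$ is drawn as follows. Choose $j$ uniformly among the positions with $b_j=1$. Keep the bits before position $j$, set bit $j$ to 0, and draw the later bits uniformly. A parent precedes $b$ in lexicographic order.

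> **Algorithm 2: Tree Extraction.** Let $g$ be the constant labeling. Repeat the following phase $\lceil\log_2(1/\delta)\rceil$ times, and return $g$.
>
> 1. Set $f_{0\cdots0}=g$.
> 2. For each nonzero $b\in\{0,1\}^S$ in lexicographic order, draw independent random parents $b^1,\dots,b^k$, and set
> $$J_b=(g,f_{b^1},\dots,f_{b^k}),\qquad t_b=\mathrm{Challenge}(J_b),\qquad f_b=\mathrm{Recode}\big((J_b,t_b)\big).$$
> 3. Choose $j\le S$ uniformly, and choose $b$ uniformly subject to $b_j=1$. Replace $g$ by $f_b$.

**Proof of Theorem 3.3.** There are $2^S=L^{O(1)}$ leaves per phase and $N+1$ calls per leaf. Each $f_b$ is a decoder applied directly to $N$ answers, so the circuits do not grow. This proves the claims about resources.

By Lemma 5.1, every $f_b$ and every $g$ satisfies $\mathbb E\,\iota=O(\delta)$. In particular, the output has expected laxity $O(\delta)$. It remains to show that each phase satisfies
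$$\mathbb E\operatorname{str}(f_b)\le\tfrac12\,\mathbb E\operatorname{str}(g)+O(\delta),\tag{5}$$
where $b$ is the leaf chosen in Step 3.

*Removing the noise.* For each nonzero $b$, put
$$\bar J_b=(g^*,f_{b^1}^*,\dots,f_{b^k}^*),\qquad M_b=M(t_b^*,\bar J_b).$$
Since $k$ is a constant, $(J_b,t_b)$ is within expected distance $O(\delta)$ of $(\bar J_b,t_b^*)$. By Lemma 5.1, both $f_b$ and $f_b^*$ are then within expected distance $O(\delta)$ of a labeling with the same cells as $(J_b,t_b)$. The guarantee of Challenge gives
$$\mathbb E\operatorname{str}(f_b)\le\mathbb E\operatorname{str}(J_b)+O(\delta)\le10\,\mathbb E\,\mu(M_b)+O(\delta).\tag{6}$$

Let $\ell_b$ be $\lambda_{f_b^*}$ rounded down to a multiple of $1/4$. Apply Lemma 4.1(c) twice with $\eta=1/8$, and then apply (1). Outside a set of expected mass $O(\delta)$, we get
$$\ell_b(x)\ge\max_{i\le k}\ell_{b^i}(x)+\mathbf 1_{M_b}(x)-\tfrac14.\tag{7}$$

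*Where progress can occur.* Let $G=\{x:\lambda_{f^\circ}(x)\ge\lambda_{g^*}(x)+1\}$. The labeling $f^\circ$ refines $(\bar J_b,t_b^*)$, and $\bar J_b$ refines $g^*$. So (1) gives $M_b\subseteq G$.

If a cell of $g^*$ contains a cell of $f^\circ$ with more than half its mass, then that smaller cell avoids $G$. Otherwise, at least half of the cell of $g^*$ counts toward $\operatorname{imp}(f^\circ\mid g^*)$. By Lemma 4.1(d),
$$\mu(G)\le2\operatorname{imp}(f^\circ\mid g^*)\le8\big(\operatorname{str}(g)+\iota(g)+C\delta\big).\tag{8}$$

*Ascents and descents.* Condition on the history before the phase, which fixes $G$. Let $b$ be the chosen leaf, and let $b'$ be a fresh random parent of $b$. Fix $x$ with $\mu(x)\ge\delta/n$. The other individuals have total mass at most $\delta$. Call $\ell_b(x)-\ell_{b'}(x)\ge1/2$ an *ascent*, and $\ell_b(x)-\ell_{b'}(x)\le-1/2$ a *descent*.

Fix all the labelings of the phase for the moment. For a uniform leaf $y$, the variable $\ell_y(x)$ takes at most $L$ values. The chain rule for mutual information gives
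$$\sum_{j\le S}I\big(\ell_y(x);y_j\mid y_{<j}\big)\le\ln L.$$
For a prefix $z$, let $p_{z0}$ and $p_{z1}$ be the laws of $\ell_y(x)$ in the two subtrees below $z$. By Pinsker's inequality, the $j$th term is at least $\frac12\mathbb E_z\mathrm{TV}(p_{z0},p_{z1})^2$, where $z$ is uniform of length $j-1$. So the average of $\mathrm{TV}(p_{z0},p_{z1})$ over $j$ and $z$ is at most $\sqrt{2\ln L/S}$.

The pair $(b,b')$ can be generated by choosing $j$ and $z$ uniformly and then extending $z1$ and $z0$ independently. Given $z$, the probabilities of ascent and descent are the measures of one set under $p_{z1}\otimes p_{z0}$ and under $p_{z0}\otimes p_{z1}$. Therefore
$$\Pr[\text{ascent}]-\Pr[\text{descent}]\le2\sqrt{2\ln L/S}\le1/320.\tag{9}$$

Now average over the phase as well. Let $E_x$ be the event that (7) fails or that $\ell_{b'}(x)>\max_i\ell_{b^i}(x)$. Given $b$ and the labelings that precede it, the leaves $b',b^1,\dots,b^k$ are independent and identically distributed. So the second alternative has probability at most $1/(k+1)=1/640$.

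Outside $E_x$ there is no descent, and there is an ascent whenever $x\in M_b$. Hence
$$\mathbf 1_{M_b}(x)\le\mathbf 1_{\text{ascent}}-\mathbf 1_{\text{descent}}+2\cdot\mathbf 1_{E_x}.$$
Take expectations, integrate over $x\in G$, and use (9). This gives
$$\mathbb E\,\mu(M_b)\le\mathbb E\,\mu(G)/160+O(\delta).$$
Together with (6) and (8), this proves (5). After $\lceil\log_2(1/\delta)\rceil$ phases, the expected strictness is $O(\delta)$. ∎

## 6 Discussion on Assumptions

Composability is necessary, by the converse in Theorem 3.1. We now consider the other two assumptions: access to a builder, and deterministic decisions.

**The builder.** Verdicts alone do not suffice for efficient extraction. Take $\mu$ uniform and $\mathcal T=\{0,1,t,1-t\}$ for a uniformly random $t$. This set composes exactly. Let the oracle accept only $\mathcal T$. A procedure making $q$ queries hits $t$ or $1-t$ with probability at most $2q/2^n$. Otherwise it outputs the labeling it would output if only constants were accepted, which does not depend on $t$.

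If one labeling has error at most $1/10$ for both $t$ and $t'$, then $t'$ is within $1/5$ of $\{0,1,t,1-t\}$. So any one labeling serves only a $2^{-\Omega(n)}$ fraction of the choices of $t$. Reaching error $1/10$ with constant probability therefore requires $q=2^{\Omega(n)}$.

A builder is also no more than the metric itself provides. Suppose that $\operatorname{err}(f)\le\delta$ and that $\mu$ is known. Answer $\mathrm{Repair}(c)$ by a weighted majority vote in each cell of $f$. Answer $\mathrm{Challenge}(g)$ with the classifier farthest from $\mathcal F(g)$ in a polynomial-size pairwise independent family in $\mathcal F(f)$. Since $\operatorname{str}(g)\le\operatorname{imp}(f\mid g)+\delta$, Lemma 4.1(d) shows that this is a $\delta$-builder. It runs in time polynomial in $n$.

**Deterministic decisions.** A binary decision cannot be scaled down slightly, but a score can. The counterexample uses this to pay for each added layer of complexity with a small loss of contrast.

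**Proof of Theorem 3.4.** Let $n=2^r$ and $\delta=10/r$. Let $\mathcal E_0$ be the set of $\{0,1\}$-valued parities on $\{0,1\}^r$. Let $\mathcal E_{j+1}$ consist of all $\phi(a,b)$ with $\phi$ a gate and $a,b\in\mathcal E_j$. We regard $\mathcal E_j$ as the explanations of depth $j$. Define
$$\mathcal T=\big\{c:\ \text{for every }j\ge0\text{ there is }a\in\mathcal E_j\text{ with }\|c-a\|_\infty\le(1-\delta)^j\big\}.$$
The condition at $j=0$ holds for every score. Coordinate projections are gates, so every parity lies in $\mathcal T$.

Suppose that $a,b\in\mathcal E_j$ approximate $s,t\in\mathcal T$ within $(1-\delta)^j$. Then $(1-\delta)\phi(a,b)$ lies in $\mathcal E_{j+1}$ and approximates $(1-\delta)\phi(s,t)$ within $(1-\delta)^{j+1}$. So $(1-\delta)\phi(s,t)\in\mathcal T$, which proves the first claim.

Next we show that $\mathcal T$ is small. By rounding values on a grid, the set of gates has a $\zeta$-net in the supremum norm of size $\exp(\mathrm{poly}(1/\zeta))$. In a formula of depth $j$, replacing every gate by a member of the net changes the output by at most $j\zeta$. Take $j=r/2$ and $\zeta=1/(100j)$. Since $(1-\delta)^j\le\exp(-5)<0.01$, the set $\mathcal T$ is covered by balls of radius $0.02$ around $\exp(2^{r/2}\mathrm{poly}(r))=\exp(o(n))$ scores.

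A uniformly random $c\in\{0,\frac12\}^{\mathcal X}$ has expected $L^1$ distance at least $1/4$ from any fixed score. By Hoeffding's inequality and a union bound, some such $c$ is at distance at least $0.24$ from all the centers. It is then at distance at least $0.22$ from $\mathcal T$.

Now suppose that $\mathrm{Lip}(d)$ is within Hausdorff distance $\varepsilon$ of $\mathcal T$. Take a maximal matching of pairs with $d(x,y)<1/2$, and let $\beta$ be the fraction of individuals it covers. Some parity separates at least half of the matched pairs. On each separated pair, every member of $\mathrm{Lip}(d)$ differs from this parity by a total of at least $1/2$. Hence $\varepsilon\ge\beta/8$.

The unmatched individuals are at pairwise distance at least $1/2$, so $c$ is Lipschitz on them. Its restriction extends to a member of $\mathrm{Lip}(d)$, namely the minimum of $1$ and the functions $c(y)+d(\cdot,y)$ over unmatched $y$. So $c$ is within $\beta$ of $\mathrm{Lip}(d)$. It follows that $0.22\le\beta+\varepsilon\le9\varepsilon$, and $\varepsilon>1/50$. ∎

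The rate $\delta=\Theta(1/\log n)$ in this example is optimal for composition in the supremum norm. Suppose that a set $\mathcal T$ of scores, which we may take to be closed, composes under all gates up to $\delta$ in that norm. Put $d(x,y)=\max_{t\in\mathcal T}|t(x)-t(y)|$, so that $\mathcal T\subseteq\mathrm{Lip}(d)$. For $c\in\mathrm{Lip}(d)$ and any $x,y$, one gate applied to one member of $\mathcal T$ gives a score $c_{xy}$ that agrees with $c$ at $x$ and $y$. As in the proof of the lattice Stone–Weierstrass theorem, $c=\max_x\min_yc_{xy}$. This formula has depth $O(\log n)$, and each layer adds at most $\delta$ to the error. So $c$ is within $O(\delta\log n)$ of $\mathcal T$.
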